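\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,stmaryrd}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\IK}{\mathbb{K}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\im}{{\rm i}}
\newcommand{\lb}{\llbracket}
\newcommand{\rb}{\rrbracket}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Totally Blind Ptychography:\\ Raster Grid Pathology Is the Only Pathology}
\author{Claude}
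\date{Autonomous unpublished manuscript}

\begin{abstract}
Ptychography recovers an extended object from the diffraction patterns of its overlapping parts. In the totally blind problem the object, the illumination and the scan positions are all unknown, and the illumination is partially coherent, so that each pattern is a sum of $r$ unknown Fourier intensities.

Uniqueness is proved for this problem in the standard discrete model, for almost every object. First, sufficiently many patterns are shown to determine the exit waves with no use of overlap or of position information. This holds for every mutual coherence function without zeros. For $r$ generic modes on a square aperture $O(r)$ disjoint illuminations suffice, whatever the size of the probe, and this order is optimal. Second, the scan itself is shown to be determined. For large regular or perturbed raster scans with $50\%$ overlap, the area of the field of view is the only information about the scan that is needed. Apart from the inherent symmetries, what remains is exactly the raster grid pathology of the coherent problem with known positions. For a large scan of arbitrary geometry with $50\%$ overlap, it disappears if and only if the differences of the positions generate the pixel lattice.
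\end{abstract}

\maketitle

\section{Introduction}

Ptychography images an extended object by moving a localized illumination, the probe, across it and recording a far-field diffraction pattern at each position. Much of its success comes from self-calibration: the probe can be computed from the same data as the object \cite{probe09}. This is blind ptychography. On a regular scan the computation suffers from periodic artifacts, the {\em raster grid pathology}. Fannjiang \cite{raster} identified these artifacts with exact non-uniqueness, classified them, and showed that suitable small perturbations of the scan remove them when adjacent illuminations overlap by about $50\%$.

The analysis in \cite{raster} starts from {\em local uniqueness}, the property that each exit wave (probe times object) is determined up to a constant phase. Fannjiang and Chen \cite{FC} prove this property for a random probe whose phase is known in advance to within an acute angle at every pixel, and they extend the cure to a class of mixing scans. Bendory, Edidin and Eldar \cite{BEE} treat generic one-dimensional objects and probes on a regular scan. In all of these theories the illumination is perfectly coherent and the scan positions are known.

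Experiments dispense with both assumptions. Since the work of Thibault and Menzel \cite{TM}, a partially coherent beam is routinely reconstructed as an incoherent sum of several probe modes. This is used for imaging at atomic resolution \cite{Chen} and for measuring the coherence of the microscope \cite{Gladyshev}. Ambiguities of such mixed-state reconstructions are exhibited in \cite{Li}. The positions are also refined from the data \cite{GF,Maiden}, and reconstruction with no knowledge of the positions has been explored numerically \cite{Welker}. We know of no published uniqueness theorem for either practice. (The uniqueness theory for partial coherence in \cite{HKM} concerns holography and uses intensity correlations as data.)

The two difficulties reinforce each other. Coherent local uniqueness rests on unique factorization of polynomials \cite{Hayes}, which says nothing about a sum of several intensities. One would like to make up for this by using the overlap, but without the positions one does not know which patterns overlap. In this paper we treat both difficulties at once. We begin with the model.

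Let $\cM\subset\IZ^2$ be the aperture, a known set of $N\ge4$ pixels not contained in a line. The main example is the square $\lb0,m-1\rb^2$, where $\lb k,l\rb=[k,l]\cap\IZ$. A scan is a list $\cT=(t_1,\dots,t_Q)$ of distinct points of $\IZ^2$. The sets $t_j+\cM$ are the {\em blocks} and their union $\Omega_\cT$ is the {\em field of view}. The object is a function $f:\Omega_\cT\to\IC$, and its parts are $f^j(x)=f(x+t_j)$, $x\in\cM$. The illumination consists of modes $\mu_1,\dots,\mu_r\in\IC^\cM$, $1\le r\le N$, with the mutual coherence function
\[
\rho(x,y)=\sum_{l=1}^r\mu_l(x)\overline{\mu_l(y)},\qquad x,y\in\cM .
\]
The $j$-th diffraction pattern is
\begin{equation}\label{data}
I_j(\omega)=\sum_{l=1}^r\Big|\sum_{x\in\cM}\mu_l(x)f^j(x)e^{-\im\omega\cdot x}\Big|^2
=\sum_{x,y\in\cM}\rho(x,y)f^j(x)\overline{f^j(y)}\,e^{-\im\omega\cdot(x-y)} .
\end{equation}
For the square aperture, $I_j$ is determined by its usual $(2m-1)^2$ samples. The modes enter only through $\rho$, which fixes them up to a unitary mixing, so we regard $\rho$ as the unknown.

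A {\em solution} is any triple $(\sigma,g,\cS)$ producing the patterns $I_1,\dots,I_Q$, where $\sigma$ is positive semidefinite of rank at most $r$, $\cS=(s_1,\dots,s_Q)$ is a list of points of $\IZ^2$ and $g:\Omega_\cS\to\IC$. We write $g^j(x)=g(x+s_j)$.

Some ambiguities are evident. The object and the scan can be translated together. If the aperture is {\em symmetric}, meaning $\cM=c-\cM$ for some $c\in\IZ^2$, there is also the {\em twin} $(\check\rho,\check f,-\cT)$, where
\[
\check\rho(x,y)=\overline{\rho(c-x,c-y)},\qquad \check f(p)=\overline{f(c-p)} .
\]
Its parts are $\check f^j(x)=\overline{f^j(c-x)}$.

Next, a factor can be moved from the illumination to the object. For a nowhere vanishing $a\in\IC^\cM$ put
\[
\rho_a(x,y)=\frac{\rho(x,y)}{a(x)\overline{a(y)}} .
\]
A {\em pathology} of $\cT$ is a pair of nowhere vanishing functions $a$ on $\cM$ and $H$ on $\Omega_\cT$ such that
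\begin{equation}\label{path}
H(x+t_j)=e^{\im\theta_j}a(x),\qquad x\in\cM,\quad j=1,\dots,Q,
\end{equation}
for some block phases $\theta_j\in\IR$. Each pathology gives the solution $(\rho_a,H\odot f,\cT)$, where $\odot$ is the entrywise product. Equation \eqref{path} involves neither $\rho$ nor $f$, and it is the equation solved in \cite{raster} for regular and perturbed raster scans. It always admits $H(p)=\gamma e^{\im\omega\cdot p}$ with $\gamma\ne0$ and $\omega\in\IR^2$, that is, a scaling factor and an affine phase. These two, the translation and the twin are the {\em inherent ambiguities}.

\subsection{Our contribution}

We prove that for almost every object this list of ambiguities is complete, under explicit conditions on the size and the overlap of the scan. In other words, ignorance of the coherence and of the positions creates no new pathology.

The first step is local uniqueness for partially coherent light (Theorem \ref{thm:local}). It needs no overlap, no position information and no initial estimate of the probe. It holds for {\em every} $\rho$ without zero entries once the scan has $2rN-r^2+1$ disjoint blocks. For generic modes on a square aperture, $12\lceil\sqrt r\,\rceil^2$ disjoint blocks suffice, whereas $(r-1)/4$ patterns never do.

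The second step, which gives the main result, is the recovery of the scan (Theorem \ref{thm:main}). Some condition on the estimated scan is unavoidable, and we give two. One asks that its blocks be chained together by triple overlaps of three pixels. The other asks only that its field of view be no larger in area than the true one. The latter applies, for example, to large raster scans with at least $50\%$ overlap. At $25\%$ overlap it can fail, because raster grid pathology can then hide a misplaced block (Example \ref{ex:jigsaw}).

Finally, we solve \eqref{path} for large scans of arbitrary geometry with $50\%$ overlap (Theorem \ref{thm:path}). These include the concentric circles and Fermat spirals asked about in \cite{raster}. When the differences of the positions generate $\IZ^2$, the object, the mutual coherence function and the scan are all determined up to the inherent ambiguities (Corollary \ref{cor:cure}).

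The main new ingredient is a replacement for unique factorization (Theorem \ref{thm:one}). After complexification, the patterns that a given illumination can produce fill an algebraic variety. We show that this variety determines the illumination up to the factor $a$ and the twin, and that a generic point of it then determines the object part.

Several ideas are borrowed. The use of Newton polygons in factorization goes back to Ostrowski (see \cite{Gao}), and the propagation through triangles in Lemma \ref{lem:split} is the classical argument for indecomposability of polytopes \cite{Shephard}. We use both in tropical form \cite{MS}. The count of one experiment per unknown parameter in Section \ref{sec:local} is in the spirit of Sontag \cite{Sontag}, and passing from finitely many solutions to one by an extra generic measurement is a familiar device in identifiability theory.

Section \ref{sec:product} rewrites the data as a twisted product of polynomials. Section \ref{sec:one} analyzes a single pattern and Section \ref{sec:local} proves local uniqueness. The scan is recovered in Section \ref{sec:scan} and its pathology is computed in Section \ref{sec:path}. Section \ref{sec:con} discusses the limits of the results.

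\section{Twisted products}\label{sec:product}

\subsection{Generic objects}

For an array $z$ of complex numbers, $\IQ(z)$ denotes the field generated by its entries. Let $\IF\subset\IC$ be a countable field and $X$ an irreducible complex variety defined over its algebraic closure $\overline\IF$. A point of $X$ is {\em generic over $\IF$} if it lies in no proper subvariety defined over $\overline\IF$. Equivalently, its affine coordinates have transcendence degree $\dim X$ over $\IF$. For the standard facts on dimension, degree and finite maps we refer to \cite{Shaf}.

We call the object {\em generic} if the numbers $f(p),\overline{f(p)}$, $p\in\Omega_\cT$, are algebraically independent over $\IQ(\rho)$. We call the modes {\em generic} if their entries and the conjugates of these are algebraically independent over $\IQ$. Each condition excludes countably many proper real algebraic sets, and so holds Lebesgue almost everywhere.

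\subsection{The product}

Put $A=\cM$ and $A'=-\cM$. For $R\in\IC^{A\times A'}$ and arrays $u$ on $A$ and $v$ on $A'$, define
\[
B_R(u,v)(z)=\sum_{x+y=z}R(x,y)u(x)v(y),\qquad z\in A+A'.
\]
For $R\equiv1$ this is the multiplication of Laurent polynomials in two variables. By \eqref{data}, the Fourier coefficients of $I_j$ form the array $B_R(u_j,v_j)$, where
\begin{equation}\label{dict}
R(x,y)=\rho(x,-y),\qquad u_j(x)=f^j(x),\qquad v_j(y)=\overline{f^j(-y)} .
\end{equation}

Gauss's lemma survives the twisting. Let $\IK\supset\IC$ be a field with a valuation $\val:\IK\to\IR\cup\{\infty\}$ that is zero on $\IC\setminus\{0\}$. For a nonzero finite array $u$ with entries in $\IK$ put
\[
h_u(p)=\max_x\big(x\cdot p-\val u(x)\big),\qquad p\in\IR^2 .
\]

\begin{lemma}\label{lem:gauss}
Suppose that $R$ has no zero entry and $u,v\neq0$. Then $B_R(u,v)\ne0$ and $h_{B_R(u,v)}=h_u+h_v$. If $B_R(u,v)$ is supported at one point, so are $u$ and $v$.
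\end{lemma}

\begin{proof}
The ultrametric inequality gives $h_{B_R(u,v)}\le h_u+h_v$. For $p$ outside finitely many lines, the maxima defining $h_u(p)$ and $h_v(p)$ are attained at unique points $x$ and $y$. The term $(x,y)$ then has strictly smaller valuation than the other terms of $B_R(u,v)(x+y)$. So this entry is nonzero and equality holds at $p$, and by continuity everywhere. For the last statement, two convex functions with an affine sum are affine, and $h_u$ is affine only if $u$ is supported at one point.
\end{proof}

\subsection{Transversal heights}

Given heights $\lambda:A\to\IR$ and $\lambda':A'\to\IR$, let
\begin{equation}\label{hh}
h(p)=\max_{x\in A}\big(x\cdot p-\lambda(x)\big),\qquad h'(p)=\max_{y\in A'}\big(y\cdot p-\lambda'(y)\big),
\end{equation}
and let $A(p)$ and $A'(p)$ be the sets of maximizers. We call the heights {\em transversal} if
\begin{itemize}
\item[(T1)] each point of $A$, and each point of $A'$, is the unique maximizer for some $p$;
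\item[(T2)] for every $p$, the affine hull of $A(p)+A'(p)$ has dimension $|A(p)|+|A'(p)|-2$.
\end{itemize}

Let $\Gamma$ and $\Gamma'$ be the sets where $h$ and $h'$ are not differentiable. By (T2) they are trivalent plane graphs, with some unbounded edges, which meet only in transversal crossings of edges. They are dual to triangulations of the convex hulls of $A$ and $A'$. These hulls are two-dimensional, so each of $\Gamma$ and $\Gamma'$ is connected.

The complement of $\Gamma\cup\Gamma'$ consists of open convex {\em cells}, each labeled by its pair of maximizers $(x,y)$. Let $G\subset A\times A'$ be the set of labels, viewed as a bipartite graph on the disjoint union of $A$ and $A'$. Every vertex occurs by (T1), and crossing an edge between two cells changes only one member of the label. Hence
\begin{equation}\label{conn}
G\text{ is connected, and in particular }|G|\ge2N-1 .
\end{equation}
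Evaluating \eqref{hh} in the cell of $(x,y)\in G$ gives
\begin{equation}\label{dom}
\lambda(x)+\lambda'(y)<\lambda(x')+\lambda'(y')\quad\text{whenever }x'+y'=x+y,\ (x',y')\ne(x,y).
\end{equation}

\begin{lemma}\label{lem:exist}
Let $e,e'$ be a basis of $\IZ^2$ and let $P=z+\{0,e,e',e+e'\}$, $z\in\IZ^2$. There are transversal heights whose graph $G$ contains every $(x,y)\in A\times A'$ with $y-x\in P$.
\end{lemma}

\begin{proof}
After a linear change of the variable $p$ we may use the inner product in which $e,e'$ are orthonormal. Let $\zeta$ be the center of $P$, and take $\lambda(x)=|x|^2/2$ and $\lambda'(y)=|y-\zeta|^2/2$. Then $A(p)$ consists of the points of $A$ nearest to $p$, and $A'(p)$ of the points of $A'$ nearest to $p+\zeta$. So (T1) holds. If $y-x\in P$, the midpoint of $x$ and $y-\zeta$ is within $1/4$ of both in each coordinate, and therefore has the unique maximizers $x$ and $y$. These properties persist under small perturbations of the heights.

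If (T2) fails at $p$, fix $x_0\in A(p)$ and $y_0\in A'(p)$. The vectors $x-x_0$ and $y-y_0$, taken over the other maximizers, satisfy a nontrivial linear relation. Pairing with $p$ shows that the numbers $\lambda(x)-\lambda(x_0)$ and $\lambda'(y)-\lambda'(y_0)$ satisfy the same relation. Thus (T2) holds for all heights outside finitely many hyperplanes.
\end{proof}

\section{One diffraction pattern}\label{sec:one}

We first show that, for transversal heights, the sum $h+h'$ determines its summands.

\begin{lemma}\label{lem:split}
Let $h,h'$ come from transversal heights. Let $\tilde h,\tilde h'$ be functions of the form \eqref{hh} with arbitrary heights in $\IR\cup\{\infty\}$, and suppose $\tilde h+\tilde h'=h+h'$. Then either $\tilde h-h$ is constant, or $A=A'+c$ for some $c$ and $\tilde h(p)-h'(p)-c\cdot p$ is constant.
\end{lemma}

\begin{proof}
On each cell $\tilde h$ and $\tilde h'$ are convex with an affine sum, hence affine. Across an edge separating two cells, the gradients of both jump in the normal direction, and by convexity with the same orientation. So the jump of $\nabla\tilde h$ is the jump of $\nabla(h+h')$ times a ratio in $[0,1]$.

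The jumps around any point sum to zero. At a trivalent vertex the three jumps of $\nabla(h+h')$ are the sides of a nondegenerate triangle, so the three ratios are equal. At a crossing the jumps are $J,J',-J,-J'$ with $J,J'$ independent, so opposite edges have equal ratios. By connectedness the ratio is a constant $\vartheta$ on $\Gamma$ and a constant $\vartheta'$ on $\Gamma'$. Therefore $\tilde h-\vartheta h-\vartheta'h'$ is affine.

Suppose $\vartheta,\vartheta'>0$. If $\tilde h$ has the same gradient at two points lying in cells, it is affine on the segment between them. Then so are $h$ and $h'$, and the two points lie in the same cell. Thus $\tilde h$ has at least $2N-1$ distinct gradients by \eqref{conn}. This is impossible, since they all belong to $A$. Hence $\min(\vartheta,\vartheta')=0$, and the same argument for $\tilde h'$ gives $\max(\vartheta,\vartheta')=1$.

So $\tilde h-h$ or $\tilde h-h'$ is affine, say with gradient $c$. By (T1), in the first case $A+c\subset A$, which forces $c=0$. In the second case $A'+c\subset A$, and equality holds by cardinality.
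\end{proof}

Let $\IP$ and $\IP'$ be the projective spaces of $\IC^A$ and $\IC^{A'}$, and let $\pi_R$ be the rational map from $\IP\times\IP'$ to the projective space of $\IC^{A+A'}$ induced by $B_R$.

\begin{lemma}\label{lem:degree}
If $R$ has no zero entry, then $\pi_R$ is a finite morphism of degree at most two onto its image.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:gauss}, $\pi_R$ is a linear projection of the Segre variety from a center disjoint from it. It is therefore a finite morphism.

Let the entries of $u,v$ be indeterminates and let $\IK$ be an algebraic closure of $\IC(u,v)$. Choose transversal heights, give $u(x)$ and $v(y)$ the weights $\lambda(x)$ and $\lambda'(y)$, and define the valuation of a polynomial as the least weight of its monomials. Extend this valuation to $\IK$. The degree of $\pi_R$ is the number of solutions over $\IK$ of
\[
B_R(\tilde u,\tilde v)=B_R(u,v),
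\]
counted up to the scaling $(\tilde u,\tilde v)\mapsto(\gamma\tilde u,\gamma^{-1}\tilde v)$.

By Lemmas \ref{lem:gauss} and \ref{lem:split} and (T1), after such a scaling the valuations of the entries of $(\tilde u,\tilde v)$ are either $(\lambda,\lambda')$ or, if $A=A'+c$, possibly $(\lambda'(\cdot-c),\lambda(\cdot+c))$. Both pairs are transversal. It suffices to show that two solutions with the same transversal valuations differ by a scaling.

Write them as $(\tilde u,\tilde v)$ and $(a\odot\tilde u,b\odot\tilde v)$, where the entries of $a$ and $b$ have valuation zero. For every $z$,
\begin{equation}\label{hensel}
\sum_{x+y=z}R(x,y)\tilde u(x)\tilde v(y)\big(a(x)b(y)-1\big)=0 .
\end{equation}
Let $\delta=\min_{x,y}\val\big(a(x)b(y)-1\big)\ge0$ and suppose $\delta<\infty$. By \eqref{dom} and \eqref{hensel}, for each $(x,y)\in G$ the product $a(x)b(y)$ lies in the multiplicative group $\{\gamma\in\IK:\val(\gamma-1)>\delta\}$. Since $G$ is connected, every $a(x)b(y)$ is an alternating product of these elements along a path, and lies in the same group. This contradicts the definition of $\delta$. Hence $a(x)b(y)=1$ for all $x,y$.
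\end{proof}

We can now compare two different illuminations.

\begin{thm}\label{thm:one}
Let $R,R'\in\IC^{A\times A'}$, where $R$ has no zero entry. Suppose that $(u,v)$ is generic over $\IQ(R,R')$ and that $B_{R'}(u',v')=B_R(u,v)$. Then there are nowhere vanishing $a\in\IC^A$ and $b\in\IC^{A'}$ such that either
\begin{equation}\label{direct}
u'(x)=a(x)u(x),\quad v'(y)=b(y)v(y),\quad R'(x,y)=\frac{R(x,y)}{a(x)b(y)},
\end{equation}
or else $A=A'+c$ and
\begin{equation}\label{twin}
u'(x)=a(x)v(x-c),\quad v'(y)=b(y)u(y+c),\quad R'(x,y)=\frac{R(y+c,x-c)}{a(x)b(y)} .
\end{equation}
\end{thm}

\begin{rmk}
The case $R=R'\equiv1$ is the classical generic uniqueness of two-dimensional phase retrieval \cite{Hayes,HM}. The case $R=R'$ extends it to every known mutual coherence function without zeros.
\end{rmk}

\begin{proof}
Let $\IF=\IQ(R,R')$. By Lemma \ref{lem:degree}, the image $X$ of $\pi_R$ has dimension $2N-2$ and $z_0=\pi_R(u,v)$ is generic in $X$ over $\IF$. The closure of the image of $\pi_{R'}$ is irreducible, is defined over $\IF$, has dimension at most $2N-2$ and contains $z_0$. So it equals $X$. Comparing transcendence degrees, we see that $(u',v')$ is generic in $\IP\times\IP'$ over $\IF$.

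Consequently $z_0$ is a smooth point of $X$, the fibers of $\pi_R$ near $z_0$ have at most two points, and $\pi_R$ and $\pi_{R'}$ are local biholomorphisms onto $X$ at $(u,v)$ and $(u',v')$, respectively. Let $\Phi=\pi_R^{-1}\circ\pi_{R'}$ be the resulting local biholomorphism, defined on a small connected neighborhood $O\times O'$ of $(u',v')$ in $\IP\times\IP'$.

{\bf Step 1: $\Phi$ respects the product structure.}
Fix $\eta\in O'$ and put $n=N-1\ge3$. Since $\pi_{R'}(\cdot,\eta)$ is an immersion on $O$, the linear map $B_{R'}(\cdot,\eta)$ is injective. Its range defines a linear space $\Pi\subset X$ of dimension $n$. The connected complex manifold $\Phi(O\times\{\eta\})$ lies in an irreducible component $W$ of $\pi_R^{-1}(\Pi)$. This component has dimension $n$ and maps onto $\Pi$ with degree at most two.

Let $\Theta,\Theta'$ be the normalized Fubini--Study forms pulled back from $\IP$ and $\IP'$. Since $B_R$ is bilinear, the degree of $W\to\Pi$ is
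\begin{equation}\label{deg}
\int_W(\Theta+\Theta')^n=\sum_{i=0}^n\binom ni\int_W\Theta^i\wedge\Theta'^{\,n-i}.
\end{equation}
The integrals on the right are nonnegative integers. Suppose that neither projection of $W$ is constant. At a general point of $W$ both forms are then nonzero and semipositive, with a positive definite sum. Diagonalizing them simultaneously shows that $\Theta^i\wedge\Theta'^{\,n-i}>0$ there for some $0<i<n$. This makes \eqref{deg} at least $n\ge3$, a contradiction. So one projection of $W$ is constant.

The same holds for the slices $\{\xi\}\times O'$. As $d\Phi$ is invertible and continuous, it either preserves the two factors everywhere or exchanges them everywhere. That is,
\[
\Phi(\xi,\eta)=(\Phi_1(\xi),\Phi_2(\eta))\qquad\text{or}\qquad\Phi(\xi,\eta)=(\Phi_2(\eta),\Phi_1(\xi)).
\]

{\bf Step 2: $\Phi$ is linear.}
Consider the first case. For fixed $\eta$, the maps $\pi_{R'}(\cdot,\eta)$ and $\pi_R(\cdot,\Phi_2(\eta))$ are linear isomorphisms onto the same space $\Pi$. Hence $\Phi_1$ is induced by an invertible linear map $L$. Likewise $\Phi_2$ is induced by an invertible linear map $L'$. Thus $B_{R'}(\xi,\eta)=\gamma(\xi,\eta)B_R(L\xi,L'\eta)$ on a product of open cones, for some nonzero scalar $\gamma$. Two injective linear maps which are pointwise proportional on an open set differ by a constant factor. So $\gamma$ depends on neither variable. After rescaling $L$ and $L'$ we have, for all $\xi$ and $\eta$,
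\begin{equation}\label{lin}
B_{R'}(\xi,\eta)=B_R(L\xi,L'\eta),\qquad Lu'=u,\quad L'v'=v .
\end{equation}
In the second case the same argument gives
\begin{equation}\label{lin2}
B_{R'}(\xi,\eta)=B_R(L'\eta,L\xi),\qquad Lu'=v,\quad L'v'=u .
\end{equation}

{\bf Step 3: $L$ and $L'$ act pixel by pixel.}
Take for $\xi,\eta$ the unit arrays $\delta_x,\delta_y$. The left side of \eqref{lin} or \eqref{lin2} is $R'(x,y)\delta_{x+y}$. By Lemma \ref{lem:gauss} it is nonzero, and $L\delta_x$ and $L'\delta_y$ are supported at single points whose sum is $x+y$. As this holds for all $x$ and $y$, there is a fixed $c$ with
\[
L\delta_x=\delta_{x-c}/a(x),\qquad L'\delta_y=\delta_{y+c}/b(y)
\]
for some nonzero $a(x)$ and $b(y)$. In case \eqref{lin} we have $A-c=A$, so $c=0$ and \eqref{direct} follows. In case \eqref{lin2} we have $A-c=A'$ and \eqref{twin} follows.
\end{proof}

\section{Local uniqueness}\label{sec:local}

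Theorem \ref{thm:one} does not apply directly to the blind problem. The estimated illumination is chosen after the data are seen, so a given object part need not be generic with respect to it. We show that one illumination cannot be fitted to many parts at once. Any one of the following conditions suffices.
\begin{itemize}
\item[(A)] $\rho$ has no zero entry, and $\cT$ has $2rN-r^2+1$ pairwise disjoint blocks.
\item[(B)] $\cM=\lb0,m-1\rb^2$, the modes are generic, and $\cT$ has $12\lceil\sqrt r\,\rceil^2$ pairwise disjoint blocks.
\item[(C)] $r=1$ and the probe has no zero entry.
\end{itemize}

\begin{thm}\label{thm:local}
Assume {\rm(A)}, {\rm(B)} or {\rm(C)}, and let $f$ be generic. Suppose that an illumination $\sigma$ of rank at most $r$ and arbitrary arrays $g^1,\dots,g^Q\in\IC^\cM$ produce the patterns $I_1,\dots,I_Q$. Then for each $j$ there is a nowhere vanishing $a_j\in\IC^\cM$ such that either
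\begin{equation}\label{loc1}
g^j=a_j\odot f^j,\qquad\sigma=\rho_{a_j},
\end{equation}
or else $\cM$ is symmetric and
\begin{equation}\label{loc2}
g^j=a_j\odot\check f^j,\qquad\sigma=(\check\rho)_{a_j}.
\end{equation}
If $i$ and $j$ satisfy the same alternative, then $a_i$ and $a_j$ differ by a constant phase factor.
\end{thm}

\begin{rmk}
In (A), $r$ is only an upper bound on the number of modes, and $r=N$ imposes no bound at all. This covers the Gaussian Schell-model beams $\rho(x,y)=\mu(x)\overline{\mu(y)}e^{-|x-y|^2/\ell^2}$ with $\mu$ nowhere zero, for every coherence length $\ell$. Some hypothesis on $\rho$ is needed, since a diagonal $\rho$ records nothing about the phase of $f$.
\end{rmk}

\begin{rmk}
The order $r$ in (B) is optimal, even if the object is known. The illuminations of rank $r$ form a real manifold of dimension $2rN-r^2$, and those allowed by \eqref{loc1}--\eqref{loc2} form a set of dimension $2N-1$. The difference is $(r-1)(2N-r-1)\ge(r-1)(m^2-1)$. If $1\le Q\le(r-1)/4$, this exceeds the number $Q(2m-1)^2$ of real data, so the conclusion fails for almost every $\rho$.
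\end{rmk}

Case (B) requires a dimension count. Let $\cV\subset\IC^{A\times A'}$ be the variety of matrices of rank at most $r$. It is irreducible, defined over $\IQ$ and of dimension $2rN-r^2$.

\begin{lemma}\label{lem:dim}
Let $\cM=\lb0,m-1\rb^2$, $w=\min(m-1,\lceil\sqrt r\,\rceil)$ and $K=12w^2-4w$. On $\cP=\cV\times(\IC^A\times\IC^{A'})^K$ define
\[
\Psi\big(R,(u_j,v_j)_{j\le K}\big)=\big(B_R(u_j,v_j)\big)_{j\le K}.
\]
The image of $\Psi$ has dimension at least $\dim\cP-(2N-1+K)$.
\end{lemma}

\begin{proof}
We find a smooth point of $\cP$ at which the kernel of $d\Psi$ has dimension at most $2N-1+K$. Translating $A'$, we may assume $A=A'=\cM$. Take $R=UV^{\top}$ with $(U,V)$ a generic pair of $N\times r$ matrices. Then $R$ has no zero entry, any $r$ rows of $U$ or of $V$ are independent, and $\cV$ is smooth at $R$ with tangent space $\{\dot UV^\top+U\dot V^\top\}$.

Let $E=\{e_1,e_2,e_1+e_2\}$, where $e_1,e_2$ is the standard basis. There are $4w^2+2\cdot2w(2w-1)=K$ parallelograms
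\[
z+\{0,e,e',e+e'\}\subset\lb-w,w\rb^2,\qquad e,e'\in E,\quad e\ne e'.
\]
Call them $P_1,\dots,P_K$, and let $\lambda_j,\lambda_j',G_j$ be given by Lemma \ref{lem:exist} for $P_j$. For $\varepsilon>0$ put $u_j=\varepsilon^{\lambda_j}$ and $v_j=\varepsilon^{\lambda'_j}$, and write tangent vectors as
\[
\dot R=\ell\odot R,\qquad\dot u_j=-\alpha_j\odot u_j,\qquad\dot v_j=-\beta_j\odot v_j .
\]
For $(x,y)\in G_j$, divide the component $(j,x+y)$ of $d\Psi$ by $R(x,y)u_j(x)v_j(y)$. By \eqref{dom}, as $\varepsilon\to0$ the corresponding equations of the kernel tend to
\begin{equation}\label{limit}
\ell(x,y)=\alpha_j(x)+\beta_j(y),\qquad(x,y)\in G_j,\quad j=1,\dots,K .
\end{equation}
Rank is lower semicontinuous, so it is enough to bound the dimension of the space of tangent vectors satisfying \eqref{limit}. By \eqref{conn}, $\ell$ determines each pair $(\alpha_j,\beta_j)$ up to one constant. It remains to show that $\ell$ is {\em additive}, meaning $\ell(x,y)=\alpha(x)+\beta(y)$, because the additive matrices form a space of dimension $2N-1$.

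Call a translate $C\subset\cM$ of $\lb0,w\rb^2$ a {\em tile}. Let $x,x+e,y,y+e'\in C$ with distinct $e,e'\in E$. The four differences between $\{y,y+e'\}$ and $\{x,x+e\}$ form one of the $P_j$. Hence \eqref{limit} gives
\begin{equation}\label{dd}
\ell(x+e,y+e')-\ell(x+e,y)-\ell(x,y+e')+\ell(x,y)=0 .
\end{equation}
This also holds for $e=e'\in\{e_1,e_2\}$. Indeed, $\{y,y+e\}$ is a side of a triangle in $C$ whose other sides have the other two directions of $E$, and we can combine \eqref{dd} for those two sides. So $\ell$ is additive on each $C\times C$.

For adjacent pixels $x,x'$ consider the increment $\ell(x',x)-\ell(x,x)$. It equals $\ell(x',y)-\ell(x,y)$ whenever $x,x',y$ lie in a common tile. Every unit square lies in a tile, so these increments are antisymmetric and sum to zero around unit squares. They are therefore the increments of a function $\alpha$ on $\cM$. Put $\beta(y)=\ell(y,y)-\alpha(y)$. The matrix with entries
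\[
\big(\ell(x,y)-\alpha(x)-\beta(y)\big)R(x,y)
\]
vanishes on every $C\times C$. It is still tangent to $\cV$, so it has the form $\dot UV^\top+U\dot V^\top$.

If $w=m-1$, then $\cM$ is a tile and we are done. Otherwise $w^2\ge r$, and the submatrices $U_C,V_C$ of rows indexed by $C$ have rank $r$. The equation $\dot U_CV_C^\top+U_C\dot V_C^\top=0$ gives $\dot U_C=U_CZ_C$ and $\dot V_C=-V_CZ_C^\top$ for an $r\times r$ matrix $Z_C$. Adjacent tiles share $w(w+1)\ge r$ pixels, so all the $Z_C$ coincide. Hence $\dot UV^\top+U\dot V^\top=0$, and $\ell$ is additive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Define $R,u_j,v_j$ by \eqref{dict}, and define $R',u_j',v_j'$ in the same way from $\sigma$ and $g^j$. Then $R'\in\cV$ and $B_{R'}(u'_j,v'_j)=B_R(u_j,v_j)$. Call two matrices {\em equivalent} if they differ by nonzero scalings of rows and columns. We may replace $R'$ by an equivalent matrix if we absorb the scalings in $u_j'$ and $v_j'$.

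{\bf Claim.} There are an index $j$ and a matrix $R''$ equivalent to $R'$ such that $(u_j,v_j)$ is generic over $\IQ(R,R'')$.

{\bf (A).} Put $D=\dim\cV$. The $D+1$ disjoint blocks supply $2N(D+1)$ entries of $u_j,v_j$ that are algebraically independent over $\IQ(R)$. The entries of $R'$ have transcendence degree at most $D$. Over $\IQ(R,R')$, these blocks therefore have transcendence degree at least
\[
2N(D+1)-D>(2N-1)(D+1).
\]
So one of them has transcendence degree $2N$, and we take $R''=R'$.

{\bf (B).} With $K$ as in Lemma \ref{lem:dim}, number the blocks so that the first $K+1$ are disjoint. The point $(R,(u_j,v_j)_{j\le K})$ is generic in $\cP$ over $\IQ$. Its image $Y$ under $\Psi$ thus has transcendence degree $\dim\cP-d_0$, where $d_0\le2N-1+K$ is the generic fiber dimension.

Let $Z$ be an irreducible component of $\Psi^{-1}(Y)$ containing $(R',(u'_j,v'_j)_{j\le K})$. It is defined over $\overline{\IQ(Y)}$ and has dimension at least $d_0$. A point $\zeta\in Z$ generic over $\IQ(Y)$ has transcendence degree $\dim Z+\dim\cP-d_0$ over $\IQ$. Hence $\dim Z=d_0$ and $\zeta$ is generic in $\cP$. In particular, no coordinate of $\zeta$ vanishes.

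The connected group of scalings
\[
R(x,y)\mapsto\frac{R(x,y)}{a(x)b(y)},\qquad u_j\mapsto\gamma_j\,a\odot u_j,\qquad v_j\mapsto\gamma_j^{-1}\,b\odot v_j
\]
preserves $\Psi$, and hence preserves $Z$. The orbit of $\zeta$ has dimension $2N-1+K$. It is closed, being the set where all the products $R(x,y)u_j(x)v_j(y)$ take prescribed nonzero values. So $Z$ is this single orbit. Now $Z$ contains a point with coordinates in $\overline{\IQ(Y)}$, and the matrix $R''$ of that point is equivalent to $R'$. As $R''$ is algebraic over the field generated by $R$ and the first $K$ blocks, the claim holds with $j=K+1$.

{\bf (C).} Write $\sigma(x,y)=\nu(x)\overline{\nu(y)}$. Apply Theorem \ref{thm:one} to the first pattern, with the all-ones matrix in place of $R'$ and $\nu\odot g^1$ in place of $u'$. It shows that $\nu$ has no zero entry. So we can take $R''\equiv1$.

This proves the claim. By Theorem \ref{thm:one}, $R'$ is equivalent to $R(x,y)$ or to $R(y+c,x-c)$, and so to a matrix with entries in $\IQ(R)$. But {\em every} $(u_j,v_j)$ is generic over $\IQ(R)$. A second application of Theorem \ref{thm:one} shows that $(R',u_j',v_j')$ satisfies \eqref{direct} or \eqref{twin} for every $j$. In both cases \eqref{dict} forces $b(y)=\overline{a(-y)}$, which gives \eqref{loc1} or \eqref{loc2}.

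Finally, if $i$ and $j$ satisfy the same alternative, then $a_i(x)\overline{a_i(y)}=a_j(x)\overline{a_j(y)}$ for all $x,y$. So $a_i/a_j$ is a constant of modulus one.
\end{proof}

\section{Recovery of the scan}\label{sec:scan}

After Theorem \ref{thm:local} the object parts are like the pieces of a jigsaw puzzle, each multiplied by an unknown factor and possibly reflected. Two examples show what can go wrong in assembling them.

\begin{ex}
Let $\cS$ have pairwise disjoint blocks, and put $g^j=f^j$ and $\sigma=\rho$. This is a solution. Some condition must therefore keep the estimated blocks from drifting apart.
\end{ex}

The natural condition is $|\Omega_\cS|\le|\Omega_\cT|$. It holds, for instance, if the field of view is known and the estimated blocks are confined to it. When the overlap is small, raster grid pathology defeats the area condition.

\begin{ex}\label{ex:jigsaw}
Let $\cM=\lb0,m-1\rb^2$ and $\cT=\tau\lb0,q-1\rb^2$, where $q\ge2$, $2\le\tau<m$ and $\gcd(m+1,\tau)=1$. Let $f$ be nowhere zero, and let $t_1=0$ and $t_Q$ be opposite corners of the scan. Move the last block to $s_Q=-(m-\tau+1)(1,1)$ and leave the others in place. The moved block meets only the first one, in the square $\lb0,\tau-2\rb^2$.

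For a nowhere vanishing $\tau$-periodic function $a$, the parts $g^j=a\odot f^j$ fit together on the new scan provided that
\[
a(p-s_Q)f^Q(p-s_Q)=a(p)f^1(p),\qquad p\in\lb0,\tau-2\rb^2 .
\]
Every cycle of the translation by $-s_Q$ on $(\IZ/\tau\IZ)^2$ passes through a point with first coordinate $\tau-1$, where no equation is imposed. So the equations can be solved successively along each cycle, and $(\rho_a,g,\cS)$ is a solution with a false scan. Moreover
\[
|\Omega_\cS|-|\Omega_\cT|=m^2-\tau^2-(\tau-1)^2 .
\]
This is negative for $m=60$ and $\tau=45$, an overlap ratio of $25\%$.
\end{ex}

We now give two conditions that exclude false assemblies. The first concerns the estimated scan. Three indices $i,j,k$ form a {\em link} of $\cS$ if $s_i,s_j,s_k$ are distinct and at least three translates of $\{s_i,s_j,s_k\}$ lie in $\cM$. For a symmetric aperture this says that the three blocks have three pixels in common. We call $\cS$ {\em linked} if any two indices are joined by a chain of links in which consecutive links share an index.

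The second condition concerns the true scan. As in \cite{FC}, a scan is {\em $\kappa$-connected} if any two blocks are joined by a chain in which consecutive blocks share at least $\kappa$ pixels. For a subscan $\cT'\subset\cT$, join $x,x'\in\cM$ when $x-x'\in\cT'-\cT'$, and let $d(\cT')$ be the number of connected components of $\cM$. This is the number of degrees of freedom of $|a|$ in the pathologies of $\cT'$. We call $\cT$ {\em rigid} if, for some $\kappa\ge2$, it is $\kappa$-connected and contains $\kappa$-connected subscans $\cT_1,\dots,\cT_J$ with pairwise disjoint fields of view such that
\begin{equation}\label{rigid}
J(\kappa-1)>2(N-1)\qquad\text{and}\qquad 2d(\cT_l)\le\kappa,\quad l=1,\dots,J .
\end{equation}

\begin{thm}\label{thm:main}
Assume {\rm(A)}, {\rm(B)} or {\rm(C)}, and let $f$ be generic. Let $(\sigma,g,\cS)$ be a solution, and suppose that either

{\bf (I)} $\cS$ is linked, or

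{\bf (II)} $\cT$ is rigid and $|\Omega_\cS|\le|\Omega_\cT|$.

Then, after translating the solution and, for a symmetric aperture, possibly passing to its twin,
\[
s_j=t_j\ \text{ for all }j,\qquad g=H\odot f,\qquad\sigma=\rho_a,
\]
where $(a,H)$ is a pathology of $\cT$.
\end{thm}

\begin{rmk}
Case (I) includes the problem with known positions on any linked scan, such as a raster scan with step $\tau\le m-2$. The twin cannot occur there, since it reverses the differences $t_i-t_j$.
\end{rmk}

\begin{rmk}\label{rmk:raster}
A raster scan with step $\tau\le m/2$ and a square field of view of side at least $6m$ is rigid. Take $\kappa=m(m-\tau)\ge N/2\ge2\tau^2$ and nine $2\times2$ subscans with disjoint fields of view. Each has $d=\tau^2$, and $9(N/2-1)>2(N-1)$.
\end{rmk}

\begin{proof}
For each $j$ choose a valid alternative in Theorem \ref{thm:local}. Define a sign $\epsilon_j$ and a rigid motion $\varphi_j$ of $\IZ^2$ by
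\[
\epsilon_j=1,\quad\varphi_j(x+s_j)=x+t_j\qquad\text{or}\qquad\epsilon_j=-1,\quad\varphi_j(x+s_j)=c-x+t_j,
\]
according as \eqref{loc1} or \eqref{loc2} was chosen. Thus $\varphi_j$ maps the $j$-th estimated block onto the $j$-th true block.

It suffices to show that all the $\varphi_j$ coincide. Indeed, after a translation and possibly a twin, we then have $\cS=\cT$ and \eqref{loc1} for all $j$, with $a_j=e^{\im\theta_j}a$. So $H=g/f$ satisfies \eqref{path}.

Put $\IF=\IQ(\rho)$ and $F=|f|^2$. The numbers $F(p)$, $p\in\Omega_\cT$, are algebraically independent over $\IF$. The diagonal entries in \eqref{loc1}--\eqref{loc2} give
\begin{equation}\label{mod}
\sigma(x,x)\,|g(x+s_j)|^2=\gamma_j(x)\,F\big(\varphi_j(x+s_j)\big),\qquad x\in\cM,
\end{equation}
where $\gamma_j(x)$ is $\rho(x,x)$ or $\rho(c-x,c-x)$, a nonzero element of $\IF$.

{\bf (I).} Let $i,j,k$ be a link and let $x+\{s_i,s_j,s_k\}\subset\cM$. Write $q_{ij}=x+s_i+s_j$, and similarly for the other pairs. To the ordered pair $(i,j)$ attach equation \eqref{mod} for the block $i$ at the pixel $x+s_j$. Its left side is $\sigma(x+s_j,x+s_j)|g(q_{ij})|^2$. The product of the left sides over $(i,j),(j,k),(k,i)$ equals the product over the three reversed pairs. Hence the two products of right sides are equal, and algebraic independence gives the equality of multisets
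\[
\{\varphi_i(q_{ij}),\varphi_j(q_{jk}),\varphi_k(q_{ki})\}=\{\varphi_j(q_{ij}),\varphi_k(q_{jk}),\varphi_i(q_{ki})\}.
\]
Since $s_j\ne s_k$, we have $\varphi_i(q_{ij})\ne\varphi_i(q_{ki})$. Therefore
\begin{equation}\label{alt}
\varphi_i(q_{ij})=\varphi_j(q_{ij})\qquad\text{or}\qquad\varphi_i(q_{ij})=\varphi_k(q_{jk}).
\end{equation}

If the three signs are not all equal, name the indices so that $\epsilon_i\ne\epsilon_j=\epsilon_k$. Each equation in \eqref{alt} then determines $2x$. This allows at most two values of $x$, whereas a link provides three. So the signs are equal. It follows that $\varphi_i(q_{ij})-\varphi_k(q_{jk})=t_i-t_k\ne0$. Thus the first equation in \eqref{alt} holds, and $\varphi_i=\varphi_j$. By symmetry the motion is the same on all of the link, and hence on all of $\cS$.

{\bf (II).} Form a bipartite graph on the disjoint union of $\Omega_\cS$ and $\Omega_\cT$ by joining each $q\in s_j+\cM$ to $\varphi_j(q)$, for every $j$. It has no isolated vertex. Let $n_0$ be its number of components. Let $\IF'$ be the field generated over $\IF$ by the ratios $\sigma(x,x)/\sigma(x',x')$, and let $\delta\le N-1$ be its transcendence degree over $\IF$.

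By \eqref{mod}, $F(p)/F(p')\in\IF'$ whenever $p,p'\in\Omega_\cT$ lie in the same component. Counting transcendence degrees, we obtain
\begin{equation}\label{area}
|\Omega_\cS|\le|\Omega_\cT|\le n_0+\delta .
\end{equation}
Call $p\in\Omega_\cT$ {\em split} if it has at least two distinct neighbors. A component with $n$ vertices in $\Omega_\cT$ and $n'$ vertices in $\Omega_\cS$ has no split pixel if $n'=1$, and at most $n$ otherwise. In either case it has at most $(n-1)+(n'-1)$. Summing over the components and using \eqref{area},
\begin{equation}\label{split}
\#\{\text{split pixels}\}\le2\delta .
\end{equation}

Two distinct maps of the form $p\mapsto\pm p+z$ agree at no more than one point. Hence, if the true blocks $i$ and $j$ share at least $\kappa$ pixels and $\varphi_i\ne\varphi_j$, their overlap contains at least $\kappa-1$ split pixels. By \eqref{split} and the first inequality in \eqref{rigid}, this cannot happen inside every one of the $J$ subscans. So the motion $\varphi_j$ is the same throughout some $\cT_l$.

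This improves the bound on $\delta$. If $x,x'\in\cM$ and $x-x'\in\cT_l-\cT_l$, then $x+s_i=x'+s_j$ for two indices $i,j$ of $\cT_l$, and \eqref{mod} gives $\sigma(x,x)/\sigma(x',x')\in\IF$. Hence $\delta\le d(\cT_l)-1$. By \eqref{split} and the second inequality in \eqref{rigid}, there are at most $\kappa-2$ split pixels in total. So $\varphi_i=\varphi_j$ for any two blocks sharing at least $\kappa$ pixels. Since $\cT$ is $\kappa$-connected, all the motions coincide.
\end{proof}

\section{Pathology of a general scan}\label{sec:path}

It remains to solve \eqref{path}. Let $\IB$ be the closed unit ball of a norm on $\IR^2$, and suppose $\cM=\IZ^2\cap(o+\IB)$ for some $o\in\IR^2$. This includes square and circular apertures. We call $\cT$ {\em half-covering} if the union of the half-size blocks $o+t_j+\frac12\IB$ is connected and contains a translate of $4\IB$. For the square aperture we take $\IB=[-m/2,m/2]^2$. A large raster scan is then half-covering exactly when $\tau\le m/2$, so the definition expresses $50\%$ overlap without reference to a grid.

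We follow \cite{raster,FC} in spreading a relation from one block over the whole scan. The paths of reduction constructed there are replaced by the Steinitz lemma in the form due to Grinberg and Sevast'yanov \cite{GS}: {\em in a normed plane, finitely many vectors of norm at most $1$ with sum zero can be ordered so that all partial sums have norm at most $2$.}

\begin{thm}\label{thm:path}
Let $\cT$ be half-covering and let $\Lambda\subset\IZ^2$ be the group generated by $\cT-\cT$. The pathologies of $\cT$ are exactly those with
\[
H(p)=e^{\im\omega\cdot p}\,\psi(p),\qquad a(x)=e^{-\im\theta_1}H(x+t_1),
\]
where $\omega\in\IR^2$, $\theta_1\in\IR$ and $\psi$ is a nowhere vanishing $\Lambda$-periodic function.
\end{thm}

\begin{proof}
Such pairs clearly satisfy \eqref{path}. Conversely, let $(a,H)$ be a pathology. Call $v=t_j-t_i$ a {\em step}, with weight $e^{\im(\theta_j-\theta_i)}$, if $v\in\IB$. As the union of the half-size blocks is connected, any two positions are joined by a chain of steps.

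If $x,x+v\in\cM$, evaluating $H(x+v+t_i)=H(x+t_j)$ by \eqref{path} gives $a(x+v)=e^{\im(\theta_j-\theta_i)}a(x)$. Hence
\begin{equation}\label{step}
H(p+v)=e^{\im(\theta_j-\theta_i)}H(p)
\end{equation}
whenever $p$ and $p+v$ lie in a common block. Let $z+4\IB$ be covered by the half-size blocks. Then \eqref{step} holds for all pixels $p,p+v\in z+4\IB$, because their midpoint is within distance $1/2$ of the center of a block.

Choose a block $t_k+\cM\subset z+\frac32\IB$. Let $p,p'$ be pixels of this block, and let $p'-p$ be written as a sum of steps. Append two copies of $(p-p')/2$, order the vectors by the Steinitz lemma, and delete the two copies again. The resulting path from $p$ to $p'$ stays within distance $2$ of the segment $[p,p']$, and so inside $z+4\IB$. By \eqref{step}, $H(p')/H(p)$ is the product of the weights.

Taking $p=p'$ shows that the weights define a character of $\Lambda$. It takes the value $e^{\im(\theta_j-\theta_i)}$ at every difference $t_j-t_i$. Extend it to a character $e^{\im\omega\cdot p}$ of $\IZ^2$ and put $\psi(p)=e^{-\im\omega\cdot p}H(p)$. On the chosen block, $\psi$ is constant on the cosets of $\Lambda$. By \eqref{path}, $\psi(x+t_j)=\psi(x+t_k)$ for all $j$, so the same holds on all of $\Omega_\cT$.
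\end{proof}

\begin{cor}\label{cor:cure}
Assume {\rm(A)}, {\rm(B)} or {\rm(C)}, let $f$ be generic, and let $\cT$ be rigid and half-covering. Among the solutions with $|\Omega_\cS|\le|\Omega_\cT|$, the object, the mutual coherence function and the scan are unique up to the inherent ambiguities if and only if $\cT-\cT$ generates $\IZ^2$. If $\cT$ is linked instead of rigid, the same holds among the solutions with a linked scan.
\end{cor}

\begin{proof}
If $\Lambda=\IZ^2$, combine Theorems \ref{thm:main} and \ref{thm:path}. Suppose $\Lambda\ne\IZ^2$. The aperture contains the vertices of a lattice triangle of area $1/2$, so it meets two cosets of $\Lambda$. We can then choose $\psi$ with $|\psi|$ nonconstant on $\Omega_\cT$, and the resulting ambiguity is not inherent.
\end{proof}

\begin{ex}
On the square aperture, take the perturbed raster scan whose steps in each direction alternate between $\tau$ and $\tau+1$, where $2(\tau+1)\le m$. Then $\Lambda=\IZ^2$. Adjacent pixels of $\cM$ are joined inside $\cM$ by a step $\tau+1$ and a step $-\tau$, in one order or the other. So every $3\times3$ subscan has $d=1$, and nine of them with disjoint fields of view make the scan rigid, as in Remark \ref{rmk:raster}. For generic modes, all the hypotheses of Corollary \ref{cor:cure} hold once the side of the field of view exceeds an absolute constant times $m\sqrt r$.
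\end{ex}

Theorem \ref{thm:path} applies equally to half-covering concentric circles and Fermat spirals, with the positions rounded to pixels. For any such scan the condition $\Lambda=\IZ^2$ is easy to test. It says that the determinants $\det(t_i-t_1,t_j-t_1)$ have greatest common divisor one.

\section{Conclusions}\label{sec:con}

We have shown that, for almost every object, ptychographic data calibrate the scan and the state of coherence along with the probe. The work is divided between two features of the experiment. The variety of the object parts determines the coherence and the exit waves, and needs no overlap. The overlap then determines the scan and separates the probe from the object, up to the raster grid pathology. In particular, on a large linked scan, any cure for this pathology in the coherent theory is also a cure for partially coherent light.

The results concern exact data, a known aperture and positions on the pixel lattice. They give no stability estimate and no efficient algorithm. The exceptional objects form a null set, but our genericity condition excludes classes of practical interest, such as pure phase objects. In this respect the coherent theory of \cite{FC}, which treats a fixed object under a prior on a random probe, is complementary to ours.

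Two thresholds remain open. The least number of disjoint blocks needed for $r$ generic modes lies between about $r/4$ and $12r$. For raster scans, the area of the field of view suffices to determine the positions at overlap ratios of $50\%$ and above, while Example \ref{ex:jigsaw} shows that it can fail at ratios up to about $1-1/\sqrt2\approx29\%$.

\end{document}
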